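\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\eps}{\varepsilon}

\title{Gradient Descent Reaches the Bayes Risk\\ on Pyramidal Networks with a Single Wide Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen and Mondelli proved that gradient descent fits a finite training set when one wide layer is followed by narrow layers of non-increasing width. They left open whether such networks generalize. We prove that they do, for spline activations such as a smoothed leaky ReLU. Starting from LeCun's initialization and training all layers, early-stopped gradient descent attains the Bayes risk, in regression and in classification, whenever the inputs have a density on a cube. Only the first layer has to grow, and it may grow arbitrarily slowly. For noiseless Lipschitz labels on evenly spread inputs, the interpolating network reached at the end of training is consistent too. The problem remains non-convex at infinite width, and the proof rests on a new inequality between the excess loss, the gradient and the distance from initialization. The resulting rate is logarithmic in general, and polynomial for least squares when the narrow layers have the width of the output.
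\end{abstract}

\section{Introduction}

Guarantees on the test error of gradient descent (GD) are usually obtained by making the last hidden layer wide. The network then behaves like a linear model \cite{Jacot,lazy}, or it is linear in a distribution of neurons \cite{ChizatBach}, and convexity becomes available. Neither description applies if the layers near the output are narrow.

Nguyen and Mondelli \cite{NM} studied this situation, building on the landscape analysis in \cite{NH}. Their first layer is wide, and the remaining layers have constant, non-increasing widths. They showed that GD drives the training loss on $N$ samples to zero, by means of a Polyak--{\L}ojasiewicz (PL) inequality. They posed two related problems: to find convergence guarantees that depend on the quality of the labels, and to understand how these networks generalize.

The PL method does not answer either question. Its constant is the least eigenvalue of a normalized Gram matrix, which ignores the labels and vanishes as $N\to\infty$. In that limit, what remains is a non-convex problem in infinite dimensions with no spectral gap.

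\medskip\noindent\textbf{Main contributions.}
We answer both questions for the piecewise polynomial activations in the class of \cite{NM}. Our main result (Theorem~\ref{thm:main}) shows that, if the inputs are spread out, the training loss becomes nearly as small as that of any given Lipschitz function. The labels are arbitrary, and the required width and number of iterations do not depend on $N$. Section~\ref{sec:lecun} deduces that GD from LeCun's initialization attains the Bayes risk. Section~\ref{sec:interp} treats the regime of \cite{NM}, where a very wide network is trained to zero loss, and bounds the test error of the limit. Section~\ref{sec:nec} shows that, for leaky-ReLU-like activations, our consistency theorem fails for every non-pyramidal choice of the narrow widths.

\medskip\noindent\textbf{Comparison with related work.}
Table~\ref{tab} lists the closest results. The follow-up works \cite{Nguyen21,BAM} lower the widths needed to fit a finite sample. Label-dependent bounds \cite{Arora}, consistency \cite{JLT} and minimax rates for deep networks \cite{Zhou1,Zhou2} are known when the network stays close to its linearization. These rates are much faster than ours, but every hidden layer must be wide. The mean-field theorem of \cite{ChizatBach} needs a convex functional of the wide layer's output, and it assumes that the flow converges.

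Without convexity, Littwin et al.\ \cite{Littwin} derived the limiting dynamics of wide networks with a finite bottleneck and observed that the bottleneck learns features. The convergence theorems of \cite{Chen,Barboni} allow features to move, but use the least eigenvalue of a finite Gram matrix. Riedl, Sirignano and Spiliopoulos \cite{RSS} treat a non-convex problem with no spectral gap, in which a wide network drives a semilinear PDE, and they prove weak convergence to the target. Convergence of the risk is a stronger conclusion, since it excludes oscillations. To our knowledge, it has not been proved before for GD on a deep network whose last hidden layers have arbitrary fixed pyramidal widths.

\begin{table}[t]
\caption{Guarantees for gradient descent.}\label{tab}
\centering\small
\begin{tabular}{lllc}
\toprule
 & Conclusion & Wide hidden layers & Close to a linear model?\\
\midrule
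\cite{JLT} & Bayes risk & the only one & Yes\\
\cite{Zhou1,Zhou2} & minimax excess risk & all & Yes\\
\cite{BAM} & zero training loss & all & Yes\\
\cite{NM} (LeCun) & zero training loss & the first & No\\
\textbf{This paper} & \textbf{Bayes risk} & \textbf{the first} & \textbf{No}\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Proof techniques.}
Write the network as $g\circ h$, where $h$ is the pre-activation of the second layer and $g$ is the narrow part. The weights move little, as in \cite{NM}. However, $h$ moves by order one, so the activation patterns inside $g$ and the tangent kernel can change by order one. A small gradient only says that the backpropagated error is small in a negative Sobolev norm $H^{-s}$. This error might be large and rapidly oscillating.

We show that such oscillations are expensive to create. After the weights have travelled a rescaled distance $B$, the function $h$ is close to a piecewise polynomial on cells of size about $B^{-1/s}$. Along a polynomial curve, the activation pattern of $g$ has bounded variation, however large the coefficients are. Hence the patterns are well approximated by a function whose $H^s$ norm is \emph{linear} in $B$. Together with the pyramidal structure, this shows that a fixed excess loss forces a gradient of order at least $1/B$. Since $\int^\infty dB/B=\infty$, a bounded loss cannot sustain such a gradient forever.

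Several ingredients have precedents. The surjectivity of the Jacobian of $g$ is the observation behind \cite{NH,NM}. Euler's identity is a standard tool for homogeneous networks \cite{LyuLi}. Sobolev descriptions of network kernels appear in \cite{Bach}, and the product of gradient norm and distance is the quantity in Cerami's compactness condition \cite{Cerami}.

\section{Problem Setup}

Inputs lie in $\Omega=[0,1]^d$. We append a constant coordinate, $\bar x=(x,1)$, and set $n_0=d+1$. A network with $L\ge3$ layers has parameters $\theta=(W_l)_{l=1}^L$, with $W_l\in\RR^{n_{l-1}\times n_l}$, and computes
\[
G_1=W_1^T\bar x,\qquad G_{l+1}=W_{l+1}^T\sigma(G_l),\qquad f_\theta(x)=G_L .
\]
We write $m=n_1$ and $h_\theta(x)=G_2$. Thus $f_\theta=g_\theta\circ h_\theta$, where $g_\theta:\RR^{n_2}\to\RR^{n_L}$ involves only $W_3,\dots,W_L$. Euclidean and Frobenius norms are denoted by $|\cdot|$. For a function on $\Omega$, let $\|\phi\|_\BL=\sup|\phi|+\Lip(\phi)$.

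The loss $\ell(a,y)\ge0$ is convex in $a\in\RR^{n_L}$ and has a $1$-Lipschitz gradient in $a$. We also assume that $\ell(0,y)\le\ell_0$ for all labels $y$. This covers the square loss $\frac12|a-y|^2$ with bounded labels, the logistic loss and the cross-entropy. These conditions imply $|\nabla\ell|^2\le2\ell$ and $\ell(a,y)\le2\ell_0+|a|^2$. Given data $(x_i,y_i)_{i=1}^N$, let $\Phi(f)=\frac1N\sum_i\ell(f(x_i),y_i)$ and $\Phi(\theta)=\Phi(f_\theta)$. All layers are trained with the same step size:
\[
\theta_{k+1}=\theta_k-\frac{\eta}{m}\nabla\Phi(\theta_k).
\]
The factor $1/m$ is the usual stability scaling for the standard parameterization.

\begin{assumption}[Pyramidal topology]\label{ass:top}
The widths satisfy $n_2\ge n_3\ge\dots\ge n_L$.
\end{assumption}

No relation between $m$ and $N$ is imposed.

\begin{assumption}[Activation function]\label{ass:act}
The function $\sigma$ is $C^1$, piecewise polynomial with finitely many pieces, and not linear. Moreover, $\sigma(0)=0$ and $\gamma\le\sigma'\le1$ for some $\gamma>0$.
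\end{assumption}

Since $\sigma'$ is bounded, there is $b>0$ such that $\sigma$ is affine on $(-\infty,-b]$ and on $[b,\infty)$. In particular $\sigma'$ is Lipschitz, so $\sigma$ belongs to the class of \cite{NM}. Let $r\ge2$ be the lowest order of a derivative of $\sigma$ that has a jump, and set
\[
s=r+\frac{d+1}{2}.
\]
An example with $r=2$ is given by $\sigma'(t)=\min(1,\max(\gamma,\gamma+\beta t))$ with $\gamma<1$. It converges uniformly to the leaky ReLU as $\beta\to\infty$.

\section{Main Results}

Let $h_0=h_{\theta_0}$ and $\psi(x)=\sigma((W_1^0)^T\bar x)\in\RR^m$. Define the kernels
\[
K_m(x,x')=\frac1m\,\psi(x)\cdot\psi(x'),\qquad
K(x,x')=\E_{w\sim\mathcal N(0,I/n_0)}\,\sigma(w\cdot\bar x)\,\sigma(w\cdot\bar x').
\]
The main theorem is deterministic and uses two conditions.

\begin{assumption}[Initial conditions]\label{ass:init}
For some $\Lambda\ge1$,
\begin{gather*}
|W_1^0|\le\Lambda\sqrt m,\qquad |W_l^0|\le\Lambda\ \ (l\ge2),\qquad \sigma_{\min}(W_l^0)\ge1/\Lambda\ \ (l\ge3),\\
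\|h_0\|_\BL\le\Lambda,\qquad \sup_{\Omega\times\Omega}|K_m-K|\le\Lambda/\sqrt m .
\end{gather*}
\end{assumption}

\begin{assumption}[Spread inputs]\label{ass:data}
For some $D\ge1$, $\zeta>0$ and $\kappa\ge0$, every Lipschitz function $\phi:\Omega\to[0,1]$ satisfies
\[
\frac1N\sum_{i=1}^N\phi(x_i)\le D\int_\Omega\phi\,dx+\zeta\|\phi\|_\BL+\kappa .
\]
\end{assumption}

For example, samples from a density bounded by $D$ satisfy this condition with high probability, with $\kappa=0$ and $\zeta=O(N^{-1/(d+2)})$.

Throughout, $C\ge1$ and $0<c\le1$ denote constants that may change from line to line. Unless stated otherwise, they depend only on $d,L,n_2,\dots,n_L,\sigma,\ell_0$ and $\Lambda$. A constant $\bar C$ may also depend on a bound for $\|\bar f\|_\BL$, where $\bar f$ is the comparison function below.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:top}, \ref{ass:act}, \ref{ass:init} and \ref{ass:data} hold, and let the labels be arbitrary. Suppose that $\eta\le c$, $\eta k\le cm$ and $T:=\min(\eta k,1/\zeta)\ge2$. Then every Lipschitz function $\bar f:\Omega\to\RR^{n_L}$ satisfies
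\[
\Phi(\theta_k)\le\Phi(\bar f)+\bar C\Big(\sqrt D\,(\log T)^{-\frac1{2s+2}}+\sqrt\kappa\Big).
\]
\end{theorem}

The labels enter only through $\Phi(\bar f)$, and no Gram matrix eigenvalue appears. The proof is given in Section~\ref{sec:proof}.

\subsection{LeCun's initialization: Convergence to the Bayes risk}\label{sec:lecun}

Let the samples be i.i.d., let $R(f)=\E\,\ell(f(x),y)$, and let $R_*$ be the infimum of $R$ over all measurable functions. In LeCun's initialization the entries $[W_l^0]_{ij}\sim\mathcal N(0,1/n_{l-1})$ are independent.

\begin{theorem}\label{thm:bayes}
Let Assumptions \ref{ass:top} and \ref{ass:act} hold, with $d,L,n_2,\dots,n_L$ fixed. Use LeCun's initialization, suppose that $x$ has a density on $\Omega$, and write $\tau=\eta k$.
\begin{enumerate}
\item[(i)] Let $N\to\infty$, and let $m,\eta,k$ depend on $N$ so that $\eta\to0$, $\tau\to\infty$ and $\tau=o(\min(m,N^{1/(d+2)}))$. Then
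\[
\boxed{R(f_{\theta_k})\to R_*\quad\text{in probability.}}
\]
\item[(ii)] Suppose that the density is bounded and that $R$ has a Lipschitz minimizer $f_*$. Fix $\delta\in(0,1)$. If $\eta\le c$ and $2\le\tau\le cm$, then with probability at least $1-\delta$,
\[
R(f_{\theta_k})-R_*\le C(\log\tau)^{-\frac1{2s+2}}+C\tau N^{-\frac1{d+2}} .
\]
\item[(iii)] Suppose, in addition, that $\ell$ is the square loss, that the density is bounded below, and that $n_2=n_L$. Then the first term in (ii) can be replaced by $C\tau^{-c}$.
\end{enumerate}
In (ii) and (iii), the constants depend on $\delta$ and on the data distribution, but not on $m,N,\eta$ or $k$.
\end{theorem}

Part (i) makes no smoothness assumption on the target and allows label noise. The width $m$ may tend to infinity at any speed, so both under- and over-parameterized networks are covered. The proof is in Appendix~\ref{app:lecun}.

\subsection{The interpolating solution generalizes}\label{sec:interp}

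We next let GD run forever. Set $q=N^{-1/d}$. We call the inputs \emph{quasi-uniform} if their pairwise distances are at least $q/\Lambda$ and every point of $\Omega$ lies within $\Lambda q$ of one of them.

\begin{theorem}\label{thm:interp}
Let Assumptions \ref{ass:top}, \ref{ass:act} and \ref{ass:init} hold. Consider the square loss and $N\ge2$ quasi-uniform inputs, with $y_i=f_*(x_i)$ and $\|f_*\|_\BL\le\Lambda$. If $m\ge CN^{4s/d}$ and $\eta\le c$, then
$\Phi(\theta_k)\le(1-c\eta N^{-2s/d})^k\Phi(\theta_0)$
and $\theta_k$ converges to a global minimizer $\theta_*$. This minimizer satisfies
\[
\int_\Omega\min\big(1,|f_{\theta_*}-f_*|^2\big)\,dx\le C(\log N)^{-\frac1{4(s+1)^2}} .
\]
\end{theorem}

The convergence statement is of the type proved in \cite{NM}. The new part is the test error bound, which is uniform in $m$. The proof is in Appendix~\ref{app:interp}.

\subsection{The pyramidal topology is necessary}\label{sec:nec}

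\begin{proposition}\label{prop:nec}
Let $\sigma$ satisfy Assumption~\ref{ass:act} and have different slopes at $+\infty$ and $-\infty$. Suppose that $n_p<n_{p+1}$ for some $2\le p\le L-1$. Then there are $y_0\in\RR^{n_L}$ and $c>0$, independent of $m$ and $N$, with the following property. Take the square loss and let all labels equal $y_0$. With probability at least $c$ over LeCun's initialization,
$|f_{\theta_k}(x)-y_0|\ge1/2$ for all $x\in\Omega$, whenever $\eta\le c$ and $\eta k\le cm$.
\end{proposition}

For these activations, Theorem~\ref{thm:bayes}(i) therefore holds for all the stated losses and distributions \emph{if and only if} the narrow layers form a pyramid. The proposition makes no claim about longer training times. Its proof is in Appendix~\ref{app:nec}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Define the rescaled gradient norm and path length by
\[
\Gamma(\theta)=\frac{|\nabla\Phi(\theta)|}{\sqrt m},\qquad \Gamma_j=\Gamma(\theta_j),\qquad S_k=\eta\sum_{j<k}\Gamma_j .
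\]
Then $\sqrt m\,|\theta_k-\theta_0|\le S_k$. We call $\theta$ \emph{$B$-close} if
$\max(1,\sqrt m\,|\theta-\theta_0|)\le B\le\sqrt m/(2\Lambda)$.
In that case $\sigma_{\min}(W_l)\ge1/(2\Lambda)$ for $l\ge3$. Let $\Delta=(W_2-W_2^0)^T\psi$.

We start with two lemmas whose proofs are in Appendix~\ref{app:general}. The first does not use Assumption~\ref{ass:top}.

\begin{lemma}\label{lem:descent}
Let $\eta\le c$. Then $\Phi(\theta_0)\le C$, and for every $j$ with $S_j\le\sqrt m/2$,
\begin{equation}\label{eq:descent}
\Phi(\theta_{j+1})\le\Phi(\theta_j)-\frac\eta2\Gamma_j^2 .
\end{equation}
If $\eta k\le cm$, then \eqref{eq:descent} holds for all $j\le k$, and
\begin{equation}\label{eq:energy}
\eta\sum_{j<k}\Gamma_j^2\le C,\qquad S_k\le C\sqrt{\eta k}.
\end{equation}
Furthermore, every $B$-close $\theta$ satisfies
\begin{equation}\label{eq:close}
\|h_\theta\|_\BL+\|f_\theta\|_\BL\le CB,\qquad \sup_\Omega|h_\theta-h_0-\Delta|\le CB/\sqrt m .
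\end{equation}
\end{lemma}

For a finite scalar or vector measure $u$ on $\Omega$, let $|u|$ be its total variation and let $\|u\|_K^2=\iint K(x,x')\,du(x)\cdot du(x')$. Define $\|u\|_{K_m}$ in the same way, so that $\|u\|_{K_m}=m^{-1/2}|\int\psi\,du^T|$. The Cauchy--Schwarz inequality and Assumption~\ref{ass:init} give, for $B$-close $\theta$,
\begin{equation}\label{eq:KKm}
\Big|\int\Delta\cdot du\Big|\le B\|u\|_{K_m},\qquad
\big|\,\|u\|_K-\|u\|_{K_m}\big|\le Cm^{-1/4}|u|(\Omega).
\end{equation}
Partition $\Omega$ into $M^d$ cubes $Q$ of side $1/M$, called cells. Let $\cP_M$ be the space of (scalar or vector) functions that are polynomials of degree less than $\lceil s\rceil$ on each cell.

\begin{lemma}\label{lem:kernel}
Let $u$ be a finite measure on $\Omega$.
\begin{enumerate}
\item[(i)] Every $V\in H^s(\RR^d)$ satisfies $|\int V\cdot du|\le C\|V\|_{H^s}\|u\|_K$.
\item[(ii)] If $u$ annihilates $\cP_M$, then $\|u\|_K^2\le CM^{d-2s}\sum_Q|u|(Q)^2$.
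\end{enumerate}
\end{lemma}

It is essential that both parts have the same exponent $s$. Part (ii) limits the oscillations that GD can create, and part (i) shows that the gradient detects oscillations at that same scale.

\begin{lemma}\label{lem:approx}
Let $\theta$ be $B$-close, and let $\nu$ be a positive measure on $\Omega$ with $\nu(Q)\le CM^{-d}$ for every cell. Then some $P\in\cP_M$ satisfies
\[
\|h_\theta-P\|_{L^2(\nu)}\le C\big(BM^{-s}+Bm^{-1/4}+M^{-1}\big).
\]
\end{lemma}

\begin{proof}
Let $P_1\in\cP_M$ minimize $a=\|\Delta-P_1\|_{L^2(\nu)}$. The measure $u=(\Delta-P_1)\nu$ annihilates $\cP_M$. By Cauchy--Schwarz, $\sum_Q|u|(Q)^2\le CM^{-d}a^2$ and $|u|(\Omega)\le Ca$. Hence \eqref{eq:KKm} and Lemma~\ref{lem:kernel}(ii) give
\[
a^2=\int\Delta\cdot du\le B\|u\|_{K_m}\le CB\big(M^{-s}+m^{-1/4}\big)a .
\]
Add to $P_1$ a cellwise constant function within $C/M$ of $h_0$, and use \eqref{eq:close}.
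\end{proof}

We now turn to the narrow layers. Fix a $B$-close $\theta$ and drop it from the notation. View $G_2=z,G_3,\dots,G_L=g(z)$ as functions of $z\in\RR^{n_2}$, and let $J(z)$ be the Jacobian of $g$. The \emph{activation pattern} $\pi(z)$ is the vector of all entries of $G_2,\dots,G_{L-1}$, each clipped to $[-b,b]$. Both $J$ and $\pi$ are bounded by $C$ and are $C$-Lipschitz. The next lemma is where the pyramidal topology enters.

\begin{lemma}\label{lem:euler}
The matrix $J(z)$ has a right inverse of norm at most $C$. Moreover, there is $F:\Omega\to\RR^{n_2}$ such that
\begin{gather}
f-\bar f=J(h)\,(h-h_0+F),\label{eq:euler}\\
|F|\le\bar C,\qquad |F(x)-F(x')|\le\bar C\big(|\pi(h(x))-\pi(h(x'))|+|x-x'|\big).\label{eq:F}
\end{gather}
\end{lemma}

\begin{proof}
Let $\Sigma_l=\operatorname{diag}(\sigma'(G_l))$, so that $J=W_L^T\Sigma_{L-1}\cdots W_3^T\Sigma_2$. By Assumption~\ref{ass:top}, for $l\ge3$ the matrix $U_l=W_l(W_l^TW_l)^{-1}$ exists and has operator norm at most $2\Lambda$. Therefore
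$J^\dagger=\Sigma_2^{-1}U_3\cdots\Sigma_{L-1}^{-1}U_L$
is a bounded right inverse of $J$.

Let $\sigma_0(t)=\sigma(t)-t\sigma'(t)$, and let $e_l(z)=G_l(z)-(\partial G_l/\partial z)\,z$ be the defect in Euler's identity. The chain rule gives
\[
e_2=0,\qquad e_{l+1}=W_{l+1}^T\big(\sigma_0(G_l)+\Sigma_le_l\big).
\]
The functions $\sigma'$, $1/\sigma'$ and $\sigma_0$ are bounded and Lipschitz, and they are unchanged when their argument is clipped to $[-b,b]$. So $J^\dagger(z)$ and $e_L(z)$ are bounded Lipschitz functions of $\pi(z)$. Set
\[
F=h_0+J^\dagger(h)\big(e_L(h)-\bar f\big).
\]
Then \eqref{eq:F} holds, and \eqref{eq:euler} follows from $g(z)=J(z)z+e_L(z)$.
\end{proof}

Extend functions on $\Omega$ to $\RR^d$ by even reflections, so that they are $2$-periodic in each variable. This preserves Lipschitz constants and \eqref{eq:F}. Define
\[
\osc_t(\phi)=\sup_{|a|\le t}\|\phi(\cdot+a)-\phi\|_{L^2([0,2]^d)} .
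\]

\begin{lemma}\label{lem:pattern}
Every $\RR^{n_2}$-valued $P\in\cP_M$ satisfies $\osc_t(\pi\circ P)\le C\sqrt{Mt}$. The constant does not depend on the coefficients of $P$.
\end{lemma}

\begin{proof}
Restrict $P$ to an axis-parallel segment inside a cell. We claim that each entry of $G_l\circ P$ is piecewise polynomial there, with at most $C$ pieces of degree at most $C$. This is clear for $l=2$. A polynomial piece is either constant or meets each breakpoint of $\sigma$ at most $C$ times, so the claim passes from $l$ to $l+1$.

It follows that each entry of $\pi\circ P$ has at most $C$ intervals of monotonicity on the segment. Since the entries lie in $[-b,b]$, the variation of $\phi=\pi\circ P$ over one period of almost every axis-parallel line is at most $CM$, including the jumps between cells. For $a$ parallel to an axis, we obtain
\[
\int|\phi(x+a)-\phi(x)|^2dx\le C\int|\phi(x+a)-\phi(x)|\,dx\le CM|a| .
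\]
A general translation is a composition of $d$ such translations.
\end{proof}

Fix a smooth probability density $\varphi$ supported in the unit ball, and let $\varphi_t=t^{-d}\varphi(\cdot/t)$. Fix also $\chi\in C_c^\infty(\RR^d)$ equal to $1$ on $[-1,2]^d$. For $0<t\le1$, define the smoothing $\mathcal A_t\phi=\varphi_t*(\chi\phi)$. On $\Omega$ it is an average of translates of $\phi$, so it increases neither the supremum nor the Lipschitz constant. Minkowski's inequality and the rapid decay of $\hat\varphi$ give
\begin{equation}\label{eq:moll}
\|\phi-\mathcal A_t\phi\|_{L^2(\Omega)}\le\osc_t(\phi),\qquad
\|\mathcal A_t\phi\|_{H^s}\le C\min\big(t^{-s}\|\phi\|_{L^2(\Omega)},\,t^{1-s}\|\phi\|_\BL\big).
\end{equation}

Next, collect the backpropagated errors in a measure:
\[
v_i=J(h(x_i))^T\nabla\ell(f(x_i),y_i),\qquad u=\frac1N\sum_{i=1}^Nv_i\delta_{x_i}.
\]
We have $|u|(\Omega)^2\le\frac1N\sum_i|v_i|^2\le C\Phi(\theta)$. Also, $\nabla_{W_2}\Phi=\int\sigma(W_1^T\bar x)\,du^T$ and $|\sigma(W_1^T\bar x)-\psi(x)|\le C$. With \eqref{eq:KKm}, this yields
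\begin{equation}\label{eq:grad}
\max\big(\|u\|_{K_m},\|u\|_K\big)\le\Gamma(\theta)+Cm^{-1/4}\sqrt{\Phi(\theta)} .
\end{equation}
The following estimate takes the place of the PL inequality.

\begin{proposition}\label{prop:key}
Let $0<\eps<1$. Let $\theta$ be $B$-close with $B\ge\eps^{-s}$, and suppose that $\Phi(\theta)\le\Phi(\theta_0)$. Then
\[
\Phi(\theta)-\Phi(\bar f)\le\bar C\sqrt D\Big(\eps+\eps^{-2s-1}B\big(\Gamma(\theta)+m^{-1/4}\big)\Big)+\bar C\sqrt{\zeta B}+\bar C\sqrt\kappa .
\]
\end{proposition}

\begin{proof}
Convexity of $\ell$ and \eqref{eq:euler} give $\Phi(\theta)-\Phi(\bar f)\le\int(h-h_0+F)\cdot du$. For $V\in H^s$, split the integrand as
\[
\Delta+(h-h_0-\Delta)+V+(F-V).
\]
Bound the first three terms by \eqref{eq:KKm}, \eqref{eq:close} and Lemma~\ref{lem:kernel}(i), respectively. Using \eqref{eq:grad}, we get
\begin{equation}\label{eq:master}
\Phi(\theta)-\Phi(\bar f)\le C\big(B+\|V\|_{H^s}\big)\big(\Gamma(\theta)+m^{-1/4}\big)+\int(F-V)\cdot du .
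\end{equation}
Choose $M=\lceil(B/\eps)^{1/s}\rceil\ge1/\eps$, $t=\eps^2/M$ and $V=\mathcal A_tF$. By \eqref{eq:moll},
\[
\|V\|_{H^s}\le\bar Ct^{-s}\le\bar CB\eps^{-2s-1}.
\]
Let $P$ be given by Lemma~\ref{lem:approx} for Lebesgue measure. By \eqref{eq:F}, the Lipschitz continuity of $\pi$ and Lemma~\ref{lem:pattern},
\[
\|F-V\|_{L^2(\Omega)}\le\bar C\big(\|h-P\|_{L^2(\Omega)}+\sqrt{Mt}+t\big)\le\bar C\big(\eps+Bm^{-1/4}\big).
\]
The function $|F-V|^2$ is bounded by $\bar C$ and is $\bar CB$-Lipschitz on $\Omega$, by \eqref{eq:F} and \eqref{eq:close}. Assumption~\ref{ass:data} therefore gives
\[
\frac1N\sum_i|F(x_i)-V(x_i)|^2\le\bar C\big(D(\eps+Bm^{-1/4})^2+\zeta B+\kappa\big).
\]
It remains to apply Cauchy--Schwarz to the last term of \eqref{eq:master}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Since $\Phi(\theta_k)\le C$, we may assume that $T$ exceeds a large constant. Note that $T\le m$. Set
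\[
\eps=(\log T)^{-\frac1{2s+2}},\qquad B_j=\eps^{-s}+S_j,\qquad k_0=\lceil\eps^{-2s}/\eta\rceil,\qquad k_1=\lfloor T^{1/4}/\eta\rfloor\le k .
\]
We look for an iterate at which $B_j\Gamma_j$ is small. By Cauchy--Schwarz, Hardy's inequality (Appendix~\ref{app:tools}) and \eqref{eq:energy},
\[
\sum_{j=1}^{k-1}\frac{S_j\Gamma_j}{j}\le2\eta\sum_{j<k}\Gamma_j^2\le C,\qquad
\sum_{j=k_0}^{k-1}\frac{\eps^{-s}\Gamma_j}{j}\le\eps^{-s}\Big(\frac2{k_0}\Big)^{1/2}\Big(\frac C\eta\Big)^{1/2}\le C .
\]
On the other hand, $\eps^{-2s}\le\log T$, so $\sum_{j=k_0}^{k_1-1}1/j\ge\log(k_1/k_0)\ge\frac15\log T$. Hence some $j<k_1$ satisfies
\[
B_j\Gamma_j\le\frac{C}{\log T}=C\eps^{2s+2}.
\]
For this $j$, \eqref{eq:energy} gives $B_j\le CT^{1/8}$. Thus $\theta_j$ is $B_j$-close, $B_jm^{-1/4}\le CT^{-1/8}\le\eps^{2s+2}$, and $\zeta B_j\le CT^{-7/8}\le\eps^2$. Proposition~\ref{prop:key} now gives
\[
\Phi(\theta_j)\le\Phi(\bar f)+\bar C\big(\sqrt D\,\eps+\sqrt\kappa\big).
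\]
Finally, $\Phi(\theta_k)\le\Phi(\theta_j)$ by \eqref{eq:descent}. \hfill$\Box$

\section{Concluding Remarks}

One wide layer is enough for GD to learn as well as to fit, provided that the narrow layers above it form a pyramid. Our constants depend on the input dimension and on the narrow architecture, and we have not tracked this dependence. Two questions remain open.
\begin{itemize}
\item Is the rate polynomial for every pyramid? When $n_2>n_L$, the function $h$ can move far along the level sets of $g$. The error may then concentrate on thin sets, and this causes the factor $\eps^{-2s-1}$ in Proposition~\ref{prop:key}.
\item Which other activations can be treated? Analytic activations, including the example in \cite{NM}, do not satisfy Lemma~\ref{lem:kernel}(i) for any $s$. For the exact leaky ReLU, the Lipschitz bound \eqref{eq:F} fails. Our results cover neither case.
\end{itemize}

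\appendix

\section{Mathematical Tools}\label{app:tools}

\begin{enumerate}
\item[(T1)] \emph{Hardy's inequality.} If $a_i\ge0$, then $\sum_{j\ge1}\big(\frac1j\sum_{i=0}^{j-1}a_i\big)^2\le4\sum_{i\ge0}a_i^2$.
\item[(T2)] \emph{Maximal inequality} \cite[Example 19.7 and Corollary 19.35]{vdV}. If $Z_1,\dots,Z_m$ are i.i.d.\ random Lipschitz functions on $[0,1]^p$, then
$\E\sup|\sum_j(Z_j-\E Z_j)|\le C_p\,(m\,\E\|Z_1\|_\BL^2)^{1/2}$.
\item[(T3)] \emph{Metric entropy} \cite{KT}. For $0<\eps\le1$, the set $\{\phi:\Omega\to\RR^n:\|\phi\|_\BL\le1\}$ has an $\eps$-net in the supremum norm of size at most $\exp(C_{d,n}\eps^{-d})$.
\item[(T4)] \emph{Volume of tubes} \cite{Wongkew}. Let $Z\subset\RR^d$ be the zero set of a non-zero polynomial of degree at most $n$, and let $t\le\varrho$. In any ball of radius $\varrho$, the points within distance $t$ of $Z$ have volume at most $C_{d,n}\,t\varrho^{d-1}$.
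\end{enumerate}

\section{Proofs of the Lemmas for Theorem \ref{thm:main}}\label{app:general}

\subsection{Proof of Lemma \ref{lem:descent}}

Since $|h_0|\le\Lambda$ and $|\sigma(t)|\le|t|$, we have $|f_{\theta_0}|\le C$ and $\Phi(\theta_0)\le C$.

Fix $x$ and consider the ball $|\theta-\theta_0|\le1$. There, $|\sigma(G_1)|\le C\sqrt m$, and the derivative of $\sigma(G_1)$ in $\theta$ is bounded by $C$ and is $C$-Lipschitz, in operator norm. Induction on $l\ge2$ with the product and chain rules gives
\[
|G_l|\le C\sqrt m,\qquad \|\partial_\theta G_l\|\le C\sqrt m,\qquad \Lip_\theta(\partial_\theta G_l)\le Cm .
\]
Combine these bounds with $\ell(a',y)\le\ell(a,y)+\nabla\ell(a,y)\cdot(a'-a)+\frac12|a'-a|^2$ and $|\nabla\ell|^2\le2\ell$. For $\theta,\theta'$ in the ball, we obtain $\Gamma(\theta)\le C\sqrt{\Phi(\theta)}$ and
\[
\Phi(\theta')\le\Phi(\theta)+\nabla\Phi(\theta)\cdot(\theta'-\theta)+Cm\big(1+\sqrt{\Phi(\theta)}\big)|\theta'-\theta|^2 .
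\]
Suppose that $S_j\le\sqrt m/2$ and, inductively, $\Phi(\theta_j)\le\Phi(\theta_0)$. The next step has length $\eta\Gamma_j/\sqrt m\le1/2$, so it stays in the ball. The last display gives $\Phi(\theta_{j+1})\le\Phi(\theta_j)-\eta(1-C\eta)\Gamma_j^2$, which proves \eqref{eq:descent}.

If \eqref{eq:descent} holds at all steps before $j$, then $\eta\sum_{i<j}\Gamma_i^2\le2\Phi(\theta_0)$, and hence $S_j^2\le2\eta j\,\Phi(\theta_0)$. For $\eta j\le cm$ this is at most $m/4$, so the induction continues. This proves \eqref{eq:energy}.

Now let $\theta$ be $B$-close. Then $|\Delta|\le CB$, and
\[
|h_\theta-h_0-\Delta|=\big|W_2^T\big(\sigma(W_1^T\bar x)-\psi(x)\big)\big|\le CB/\sqrt m .
\]
The derivative of $h_\theta$ in $\bar x$ is $W_2^T\operatorname{diag}(\sigma'(G_1))W_1^T$. Its three factors have operator norms at most $C$, $1$ and $C\sqrt m$, and each differs from its initial value by at most $CB/\sqrt m$. Thus $\Lip(h_\theta-h_0)\le CB$. Since $g_\theta$ is $C$-Lipschitz and $g_\theta(0)=0$, \eqref{eq:close} follows. \hfill$\Box$

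\subsection{Proof of Lemma \ref{lem:kernel}}

It suffices to treat scalar $u$. Let $a_j$ be the jumps of $\sigma^{(r)}$, located at $t_j$. The distribution $\sigma^{(r+1)}$ is the sum of $\sum_ja_j\delta_{t_j}$ and a compactly supported function of bounded variation. Hence
\[
(i\xi)^{r-1}\widehat{\sigma''}(\xi)=\sum_ja_je^{-i\xi t_j}+O\big((1+|\xi|)^{-1}\big).
\]
The squared modulus of the sum integrates over $[\varrho,2\varrho]$ to $\varrho\sum_ja_j^2+O(1)$. It follows that, for $\xi\ne0$ and $\varrho\ge C$,
\begin{equation}\label{eq:fourier}
|\widehat{\sigma''}(\xi)|\le C|\xi|^{1-r},\qquad \int_\varrho^{2\varrho}|\widehat{\sigma''}|^2d\xi\ge c\varrho^{3-2r}.
\end{equation}
For $w\in\RR^d$ let $A_w(t)=\int\sigma(w\cdot x+t)\,du(x)$. Then $\|u\|_K^2=\E A_w(t)^2$, where $(w,t)\sim\mathcal N(0,I/n_0)$. The function $A_w''$ has compact support, and its Fourier transform is $\widehat{\sigma''}(\xi)\,\hat u(-\xi w)$.

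\medskip\noindent\emph{Part (i).}
For $|w|\le1$, the support of $A_w''$ lies in a fixed interval. Let $\chi_1$ be a smooth cutoff equal to $1$ near this interval and supported in a bounded interval $I$. From $\int A_w''\phi=\int A_w\,(\chi_1\phi)''$ we get $\|A_w''\|_{H^{-2}(\RR)}\le C\|A_w\|_{L^2(I)}$. The Gaussian density is bounded below on $\{|w|\le1\}\times I$. Substituting $\omega=\xi w$ and using \eqref{eq:fourier}, we find
\begin{align*}
\|u\|_K^2&\ge c\int_{|w|\le1}\int_0^\infty\frac{|\widehat{\sigma''}(\xi)|^2}{(1+\xi)^4}\,|\hat u(\xi w)|^2\,d\xi\,dw\\
&=c\int_{\RR^d}|\hat u(\omega)|^2\int_{|\omega|}^\infty\frac{|\widehat{\sigma''}(\xi)|^2}{\xi^d(1+\xi)^4}\,d\xi\,d\omega
\ \ge\ c\int_{\RR^d}\frac{|\hat u(\omega)|^2}{(1+|\omega|)^{2r+d+1}}\,d\omega .
\end{align*}
Since $2r+d+1=2s$, this says that $\|u\|_{H^{-s}}\le C\|u\|_K$.

\medskip\noindent\emph{Part (ii).}
Now $u$ annihilates affine functions, so $A_w$ itself has compact support. Let $p_0$ be the Gaussian density of $w$. Plancherel's theorem and \eqref{eq:fourier} give
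\begin{align*}
\|u\|_K^2&\le C\int p_0(w)\int_0^\infty\xi^{-2r-2}|\hat u(\xi w)|^2\,d\xi\,dw\\
&=C\int|\hat u(\omega)|^2\int_0^\infty\xi^{-2s-1}p_0(\omega/\xi)\,d\xi\,d\omega
\ \le\ C\int|\hat u(\omega)|^2|\omega|^{-2s}\,d\omega .
\end{align*}
Dilating space by $M$ extracts a factor $M^{d-2s}$ from the last integral. It remains to bound this integral by $C\sum_Q|u|(Q)^2$ when the cells are unit cubes.

Let $\phi$ be a Schwartz function. Use a smooth Fourier cutoff to write $\phi=\phi_1+\phi_2$, with spectra in $\{|\omega|\le2\}$ and $\{|\omega|\ge1\}$. Put $p=\lceil s\rceil$ and $j=\lfloor d/2\rfloor+1\le s$. By Taylor's theorem, on each cell $\phi$ is within $Ce_Q$ of a polynomial of degree less than $p$, where $e_Q=\sup_Q|\nabla^p\phi_1|+\sup_Q|\phi_2|$. The embedding $H^j(Q)\subset L^\infty(Q)$ gives
\[
\sum_Qe_Q^2\le C\big(\|\nabla^p\phi_1\|_{H^j}^2+\|\phi_2\|_{H^j}^2\big)\le C\int|\omega|^{2s}|\hat\phi|^2\,d\omega .
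\]
Since $u$ annihilates the polynomials on each cell,
\[
\Big|\int\phi\,du\Big|^2\le C\Big(\sum_Qe_Q\,|u|(Q)\Big)^2\le C\sum_Q|u|(Q)^2\int|\omega|^{2s}|\hat\phi|^2\,d\omega .
\]
The required bound follows by duality. \hfill$\Box$

\section{Proofs for LeCun's Initialization}\label{app:lecun}

\begin{lemma}\label{lem:lecun}
For every $\delta>0$ there is $\Lambda$, independent of $m$, such that LeCun's initialization satisfies Assumption~\ref{ass:init} with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
The norm bounds follow from $\E|W_l^0|^2=n_l$ and Markov's inequality. For $l\ge3$, the variable $\sigma_{\min}(W_l^0)$ is almost surely positive, and its law does not depend on $m$. Let $w_j$ be the columns of $W_1^0$, and let $a_j$ be the entries of one column of $\sqrt m\,W_2^0$. Apply (T2) to
\[
\sigma(w_j\cdot\bar x)\,\sigma(w_j\cdot\bar x'),\qquad a_j\sigma(w_j\cdot\bar x),\qquad a_j(w_j)_i\,\sigma'(w_j\cdot\bar x).
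\]
Their $\BL$ norms have bounded second moments, and the last two are centered. This bounds the expected suprema of $\sqrt m\,|K_m-K|$, $|h_0|$ and $|\nabla h_0|$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:sample}
Fix $A\ge1$, and let $\zeta=C_\delta N^{-1/(d+2)}$ with $C_\delta$ large enough and independent of $A$. With probability at least $1-\delta/2$, the following bounds hold for all Lipschitz $\phi$ and all $f$ with $\|f\|_\BL\le A$:
\begin{equation}\label{eq:unif}
\Big|\frac1N\sum_i\phi(x_i)-\E\phi(x)\Big|\le\zeta\|\phi\|_\BL,\qquad |\Phi(f)-R(f)|\le\zeta A^2 .
\end{equation}
For the square loss and $f_*(x)=\E[y\mid x]$, we also have on this event
\begin{equation}\label{eq:noise}
\Big|\frac1N\sum_i(y_i-f_*(x_i))\cdot\phi(x_i)\Big|\le\zeta\|\phi\|_\BL .
\end{equation}
\end{lemma}

\begin{proof}
For $\|\phi\|_\BL\le1$, the quantities $\phi(x)$, $A^{-2}\ell(A\phi(x),y)$ and $(y-f_*(x))\cdot\phi(x)$ are bounded by $C$. They are also $C$-Lipschitz in $\phi$ for the supremum norm. By Hoeffding's inequality and a union bound over the net in (T3), all deviations are at most
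$C\eps+C\sqrt{(\eps^{-d}+\log(2/\delta))/N}$. Take $\eps=N^{-1/(d+2)}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bayes}, parts (i) and (ii)}

Fix $\delta$, $D\ge1$ and a Lipschitz function $\bar f$. In part (i), the conditions $\eta\le c$ and $2\le\tau\le cm$ hold for large $N$. We work on the events of Lemmas~\ref{lem:lecun} and~\ref{lem:sample}, with $A=C\sqrt\tau+\|\bar f\|_\BL$. By Lemma~\ref{lem:descent}, $\|f_{\theta_k}\|_\BL\le A$, so
\begin{equation}\label{eq:gap}
R(f_{\theta_k})-R(\bar f)\le\Phi(\theta_k)-\Phi(\bar f)+\bar C\tau\zeta .
\end{equation}
If $\tau\zeta\ge1$, the right side is at most $\bar C\tau\zeta$, which suffices for (ii) and (iii). We may therefore assume that $\tau\le1/\zeta$.

Let $\rho$ be the density of $x$. By \eqref{eq:unif}, Assumption~\ref{ass:data} holds with $\kappa=\PP(\rho(x)>D)$. Theorem~\ref{thm:main} gives
\[
R(f_{\theta_k})\le R(\bar f)+\bar C\Big(\sqrt D\,(\log\tau)^{-\frac1{2s+2}}+\sqrt{\PP(\rho(x)>D)}+\tau\zeta\Big).
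\]
Part (ii) follows by taking $\bar f=f_*$ and $D=\sup\rho$.

For part (i), note first that $R(\bar f)$ can be made arbitrarily close to $R_*$. Indeed, setting a measurable $f$ to zero on $\{|f|>a\}$ raises its risk by at most $\ell_0\PP(|f(x)|>a)$. Moreover, $R$ is continuous on $L^2(\rho\,dx)$, in which Lipschitz functions are dense. Having fixed $\delta$ and $\bar f$, choose $D$ large and then let $N\to\infty$. Since $\bar C$ does not depend on $D$, this proves (i). \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:bayes}, part (iii)}

We keep the same events, with $\bar f=f_*$. We may assume that $\tau$ is large and that $\tau\le\min(m,1/\zeta)$. Let $E(\theta)=\Phi(\theta)-\Phi(f_*)$ and $\eps=\tau^{-c_1}$, where $c_1\le1/(32s)$ will be chosen later. We claim that
\begin{equation}\label{eq:linear}
E(\theta)\le CB\,\Gamma(\theta)
\end{equation}
whenever $\theta$ is $B$-close, $\eps^{-s}\le B\le C\tau^{1/8}$, $\Phi(\theta)\le\Phi(\theta_0)$ and $E(\theta)\ge\eps^2$. In this range, $B^2\zeta$ and $Bm^{-1/4}$ are $o(\eps^2)$ as $\tau\to\infty$.

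Since $n_2=n_L$, the map $g$ is a bi-Lipschitz bijection. Let $h_*=g^{-1}\circ f_*$, so that $\|h_*\|_\BL\le C$, and let $a=\|h-h_*\|_{L^2(\Omega)}$. By \eqref{eq:unif} and \eqref{eq:noise}, $E(\theta)=\frac12\E|f-f_*|^2+O(B^2\zeta)$. Hence $ca^2\le E(\theta)\le Ca^2$ and $c\eps\le a\le C$. By \eqref{eq:euler},
\begin{equation}\label{eq:split}
F=(h_0-h_*)+\tilde F,\qquad \tilde F=J(h)^{-1}(f-f_*)-(h-h_*),\qquad \|\tilde F\|_{L^2(\Omega)}\le Ca .
\end{equation}

Fix a small $\lambda\in(0,1)$, and set $M=\lceil(B/(\lambda a))^{1/s}\rceil$, $t=\lambda^2/M$ and $V=\mathcal A_tF$. For large $\tau$ we have $B\ge(\lambda a)^{1-s}$, so $t\le1/M\le\lambda a$. Applying \eqref{eq:moll} to the two terms in \eqref{eq:split} gives
\[
\|V\|_{H^s}\le C(t^{1-s}+t^{-s}a)\le C\lambda^{-2s-1}B .
\]
Lemma~\ref{lem:approx} and a cellwise constant approximation of $h_*$ give $P\in\cP_M$ with $\|h-h_*-P\|_{L^2(\Omega)}\le C\lambda a$. On each cell, $|P|$ and $|\nabla P|/M$ are bounded by $C$ times the root mean square of $P$, by equivalence of norms on polynomials. The points within $t$ of the boundary of a cell form a fraction at most $CMt$ of its volume. Therefore $\osc_t(P)\le C\sqrt{Mt}\,\|P\|_{L^2(\Omega)}\le C\lambda a$, and \eqref{eq:F} yields
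\[
\|F-V\|_{L^2(\Omega)}\le C\big(\osc_t(h)+t\big)\le C\lambda a .
\]
The function $\phi=J(h)(F-V)$ has $\|\phi\|_\BL\le CB$. By \eqref{eq:unif} and \eqref{eq:noise},
\[
\int(F-V)\cdot du=\frac1N\sum_i(f(x_i)-y_i)\cdot\phi(x_i)\le\E[(f-f_*)\cdot\phi]+CB^2\zeta\le C\lambda a^2+o(\eps^2).
\]
Insert these bounds into \eqref{eq:master}. Choosing $\lambda$ small, and then $\tau$ large, we absorb the error terms into the left side. This proves \eqref{eq:linear}, with a constant independent of $c_1$.

Let $B_j=\eps^{-s}+S_j$, $E_j=E(\theta_j)$ and $k_1=\lfloor\tau^{1/4}/\eta\rfloor$. Suppose that $E_{k_1}\ge\eps^2$. Then \eqref{eq:linear} applies at every $j\le k_1$. Together with \eqref{eq:descent} and $\eta\Gamma_j=B_{j+1}-B_j$, it gives
\[
E_{j+1}\le E_j\Big(1-c_2\frac{B_{j+1}-B_j}{B_j}\Big)\le E_j\Big(\frac{B_j}{B_{j+1}}\Big)^{c_2},
\]
where $c_2>0$ does not depend on $c_1$. Hence $B_j\le C\eps^{-s-2/c_2}$, and \eqref{eq:linear} gives $\Gamma_j\ge c\eps^{2+s+2/c_2}$ for all $j\le k_1$. By \eqref{eq:energy},
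\[
\tau^{1/4}\eps^{4+2s+4/c_2}\le C .
\]
This is false for large $\tau$ if $c_1$ is small enough. Thus $E_k\le E_{k_1}<\tau^{-2c_1}$, and \eqref{eq:gap} completes the proof. \hfill$\Box$

\section{Proof of Theorem \ref{thm:interp}}\label{app:interp}

\emph{Step 1: convergence.}
Let $\theta$ be $B$-close. Let $\varphi_0$ be a smooth function supported in the open unit ball with $\varphi_0(0)=1$. Set
\[
V(x)=\sum_iv_i\,\varphi_0\big(2\Lambda(x-x_i)/q\big),\qquad a^2=\frac1N\sum_i|v_i|^2 .
\]
The terms of $V$ have disjoint supports, so $\|V\|_{H^j}\le Cq^{-j}a$ for $j=0$ and $j=\lceil s\rceil$. By interpolation, the same holds for $j=s$. Since $\int V\cdot du=a^2$, Lemma~\ref{lem:kernel}(i) gives $\|u\|_K\ge cq^sa$. The bounded right inverse of $J$ gives $a\ge c\sqrt{\Phi(\theta)}$. As $m\ge Cq^{-4s}$, \eqref{eq:grad} yields the PL inequality $\Gamma(\theta)\ge cq^s\sqrt{\Phi(\theta)}$. Combining it with \eqref{eq:descent}, we get, as long as $S_j\le\sqrt m/(2\Lambda)$,
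\begin{equation}\label{eq:length}
\Phi(\theta_{j+1})\le(1-c\eta q^{2s})\Phi(\theta_j),\qquad
\eta\Gamma_j\le Cq^{-s}\Big(\sqrt{\Phi(\theta_j)}-\sqrt{\Phi(\theta_{j+1})}\Big).
\end{equation}
By induction, $S_j\le Cq^{-s}\le\sqrt m/(2\Lambda)$ for all $j$. Thus $\theta_j$ converges to some $\theta_*$ with zero loss.

\medskip\noindent\emph{Step 2: the path is shorter than the PL bound.}
For the test error we may assume that $N$ is large. The balls of radius $q/(2\Lambda)$ around the inputs are disjoint, and each meets $\Omega$ in volume at least $c/N$. Averaging over them shows that Assumption~\ref{ass:data} holds with $D=C$, $\zeta=q$ and $\kappa=0$.

Let $\eps=(\log N)^{-1/(4s+4)}$ and $k=\lceil1/(q\eta)\rceil$. Theorem~\ref{thm:main} with $\bar f=f_*$ gives $\Phi(\theta_k)\le C\eps^2$, and \eqref{eq:energy} gives $S_k\le Cq^{-1/2}$. Summing \eqref{eq:length} over $j\ge k$, we find that $\theta_*$ is $B$-close with $B=C\eps q^{-s}$. The small factor $\eps$ allows us to approximate $h_{\theta_*}$ on cells that contain many samples.

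\medskip\noindent\emph{Step 3: from the samples to the cube.}
Let $\alpha=\eps^{1/(s+1)}$, $M=\lceil\alpha/q\rceil$ and $\nu=dx+\frac1N\sum_i\delta_{x_i}$. The separation of the inputs gives $\nu(Q)\le CM^{-d}$. By Lemma~\ref{lem:approx}, some $P\in\cP_M$ satisfies
\[
\|h_{\theta_*}-P\|_{L^2(\nu)}\le C(\eps\alpha^{-s}+\eps+q/\alpha)\le C\alpha .
\]
Let $P_*$ be a cellwise constant function within $C/M$ of $f_*$, and put $\phi=|g_{\theta_*}(P)-P_*|$. Then $\phi$ is within $C\alpha$ of $|f_{\theta_*}-f_*|$ in $L^2(\nu)$. The latter function vanishes at the inputs, so the set $U=\{\phi^2>\alpha\}$ contains at most $C\alpha N$ of them.

Fix a cell. If we assign one polynomial piece of $\sigma$ to each narrow neuron, the pre-activations and $\phi^2$ become polynomials in $x$. For every assignment, list $\phi^2-\alpha$ and all differences between a pre-activation and a breakpoint of $\sigma$. This gives at most $C$ polynomials of degree at most $C$. Let $Z_Q$ be the union of the zero sets of those that are not identically zero. Off $Z_Q$, all their signs are locally constant. Layer by layer, the true assignment is then locally constant, and so is membership in $U$. Hence the boundary of $U$ lies in the cell boundaries and in the sets $Z_Q\cap Q$.

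By (T4), the $\Lambda q$-neighborhood of this boundary has volume at most $CM^d\cdot qM^{1-d}\le C\alpha$. Every other point of $U$ lies within $\Lambda q$ of an input that belongs to $U$. Thus $\operatorname{vol}(U)\le C\alpha+C\alpha Nq^d\le C\alpha$, and
\[
\int_\Omega\min\big(1,|f_{\theta_*}-f_*|^2\big)\,dx\le2\big(\alpha+\operatorname{vol}(U)\big)+C\alpha^2\le C\alpha .
\]
This is the stated bound. \hfill$\Box$

\section{Proof of Proposition \ref{prop:nec}}\label{app:nec}

We construct reference weights $W_{p+1},\dots,W_L$, a vector $y_0$ and $\eps>0$ with the following property. For all weights within $2\eps$ of the reference, and all values of $a=\sigma(G_p)\in\RR^{n_p}$, the output $f$ satisfies $|f-y_0|\ge1/2$.

If $p=L-1$, let $W_L^T$ embed $\RR^{n_p}$ into the first coordinates, and let $y_0$ be the last basis vector. For small $\eps$, every output satisfies $|f\cdot y_0|\le|f|/2$. Then $|f-y_0|^2\ge|f|^2-|f|+1\ge3/4$.

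If $p\le L-2$, use $n_{p+1}>n_p$ to choose the columns $w_j$ of $W_{p+1}$ so that they span $\RR^{n_p}$ and sum to zero. Let $\gamma_\pm$ be the slopes of $\sigma$ at $\pm\infty$. Since $\sigma(t)=\frac{\gamma_++\gamma_-}2t+\frac{\gamma_+-\gamma_-}2|t|+O(1)$,
\[
\operatorname{sign}(\gamma_+-\gamma_-)\sum_j\sigma(w_j\cdot a)\ge c|a|-C .
\]
Choose $W_{p+2}$ so that the left side is the first coordinate of $G_{p+2}$. Let the first column of every later matrix be the first basis vector $e_1$, and set all unspecified entries to zero. As $\sigma'\ge\gamma$, the first output is again at least $c|a|-C$. Perturbing the weights by $2\eps$ changes the output by at most $C\eps|a|$. For small $\eps$, the first output is therefore at least $-C$ for all $a$. Take $y_0=-(C+1)e_1$.

In both cases, the initial weights $W_{p+1}^0,\dots,W_L^0$ lie within $\eps$ of the reference with a probability $\delta>0$ that does not depend on $m$. By Lemma~\ref{lem:lecun}, with probability at least $\delta/2$ this happens and Assumption~\ref{ass:init} holds as well. Lemma~\ref{lem:descent} then gives $|\theta_k-\theta_0|\le C\sqrt{\eta k/m}\le\eps$ whenever $\eta\le c$ and $\eta k\le cm$. \hfill$\Box$

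\end{document}
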